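\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Rp}{\mathbb{R}^p}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TX}{\mathcal{T}_{\X}}
\newcommand{\NX}{\mathcal{N}_{\X}}
\newcommand{\intX}{\operatorname{int}\X}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
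\newtheorem{coro}[theo]{Corollary}
\newtheorem{assumpt}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{examples}[theo]{Example}
\newtheorem{rmk}[theo]{Remark}
\numberwithin{equation}{section}

\title{Exact Conditions for Quadratic Convergence of a Bregman Proximal Method for Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Bregman proximal method of Xiao, Wang, Tang and Toh for solving $c(x)=0$ over a closed convex set $\X$. It is known to converge quadratically near nondegenerate points when its kernel is projective, and we ask which sets have a kernel of any kind with this convergence property. We characterize these sets completely. The semialgebraic ones are exactly the polyhedra, so no kernel works for the semidefinite or second-order cone. For an individual problem, we identify the constraint qualification that is necessary and sufficient for stable convergence with a fixed kernel. Under it, any self-concordant barrier plus a quadratic gives a quadratic rate. Finally, we show that one shift of the starting point and one rescaling of this kernel remove the obstruction. The resulting method converges R-quadratically on every closed convex set with nonempty interior, under Robinson's condition alone, and needs neither projections nor a projective mapping.
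\end{abstract}

\section{Introduction}

This paper concerns local methods for the problem
\begin{equation}\label{Prob}
\text{Find } x\in\K:=\X\cap\M,\qquad \M:=\{x\in\Rn: c(x)=0\},
\end{equation}
under the following standing assumptions.

\begin{assumpt}\label{Ass}
\begin{enumerate}
\item The set $\X\subseteq\Rn$ is closed and convex, and has nonempty interior.
\item The mapping $c:\Rn\to\Rp$ has a locally Lipschitz transposed Jacobian $\nabla c(x)\in\mathbb{R}^{n\times p}$.
\end{enumerate}
\end{assumpt}

Robinson's extension of Newton's method \cite{Robinson} achieves quadratic convergence for constrained systems, at the price of a convex subproblem in each iteration. Recent methods replace that subproblem by a linear system. For the intersection of a smooth manifold and an affine space, Zheng and Chen \cite{ZhengChen} do so under intrinsic transversality. For nonsmooth sets, Xiao, Wang, Tang and Toh \cite{XWTT} alternate a scaled Newton step with a projection. They assume constraint nondegeneracy and the existence of a \emph{projective mapping}. This is a continuous field of positive semidefinite matrices $Q$ on $\X$ such that
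\begin{equation}\label{Eq_Q}
\nul Q(x)=\spn\NX(x),\qquad \dist(x+Q(x)v,\X)\le\rho(x)\norm{v}^2\quad\text{for }\norm v\le1,
\end{equation}
where $\NX$ is the normal cone and $\rho$ is locally bounded. The notion originates in \cite{XTWT}, and \cite[Table 2]{XWTT} lists such mappings for boxes, norm balls, the semidefinite cone and other sets.

Section 4 of \cite{XWTT} proposes a variant that needs no projection. Call $\phi\in C^2(\intX)$ a \emph{kernel} if $\nabla^2\phi\succ0$ and $\norm{\nabla\phi(z)}\to\infty$ whenever $z$ tends to a boundary point of $\X$. Writing $W_\phi:=(\nabla^2\phi)^{-1}$, the Bregman proximal method is
\begin{equation}\label{Eq_BPM}
\begin{aligned}
&\nabla\phi(x_{k+1})=\nabla\phi(x_k)-d(x_k),\\
&d(z):=\nabla c(z)\big(\nabla c(z)^\top W_\phi(z)\nabla c(z)+\tau(\norm{c(z)})I_p\big)^{-1}c(z),
\end{aligned}
\end{equation}
with $d(z):=0$ when $c(z)=0$. Except in Section \ref{Sub_tau}, $\tau$ is a fixed, locally Lipschitz, strictly increasing function on $[0,\infty)$ with $\tau(0)=0$. By \cite[Theorem 4.4]{XWTT}, if $\phi$ is \emph{projective}, then \eqref{Eq_BPM} converges quadratically from all interior points near a nondegenerate point of $\K$. That paper does not discuss which sets have such a kernel. We therefore ask the following question.
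\begin{quote}
For which sets, and under which constraint qualification, does some kernel give \eqref{Eq_BPM} a quadratic rate on a whole neighborhood of a feasible point?
\end{quote}

\subsection{Motivation}

We call a kernel $\phi\in C^3(\intX)$ \emph{weakly projective} if
\begin{enumerate}
\item[(P1)] $W_\phi$ extends continuously to $\X$, with $\nul W_\phi(x)=\spn\NX(x)$ for all $x\in\X$;
\item[(P2)] $W_\phi(z)\,\nabla^3\phi(z)[W_\phi(z)v]\,W_\phi(z)$ is bounded on bounded subsets of $\intX\times\Rn$.
\end{enumerate}
It is \emph{projective} in the sense of \cite[Condition 4.1]{XWTT} if, in addition, $W_\phi$ is locally Lipschitz on $\X$ and $\phi\to+\infty$ at the boundary. The two additional requirements play no role in the convergence rate.

Property (P1) asks that a bounded change of $\nabla\phi$ can move a point along the boundary in every tangential direction. Near the boundary, however, $\nabla\phi$ is long and almost normal, and a bounded change hardly rotates it. This suggests that mirror steps can slide along faces but cannot follow curvature.

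Two earlier results point the same way. Pauwels \cite{Pauwels} proved that Bregman's classical conditions on a kernel that is continuous on a compact domain force the domain to be a polytope. Chen, Li and So \cite{CLS} proved that Bregman methods with separable kernels can be trapped near boundary points for arbitrarily many iterations. Neither result addresses (P1) or the rate of \eqref{Eq_BPM}. We allow all kernels and all convex sets, and the class of sets we obtain is strictly larger than the polyhedra.

\subsection{Contribution}

Our results are summarized in Table \ref{Table_summary}.

First, we determine when a fixed kernel works for a given problem (Theorem \ref{Theo_FN}). The condition, which we call \emph{facial nondegeneracy}, is that $\M$ be uniformly transversal to all nearby faces of $\X$. If any kernel gives any uniform rate, stably under perturbations of the right-hand side, then this condition holds. If it holds, then $\frac12\norm{\cdot}^2+B$ gives a quadratic rate for every self-concordant barrier $B$. No projective mapping needs to exist.

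Second, we classify the sets on which ordinary nondegeneracy suffices (Theorem \ref{Theo_class}). They are the sets with a weakly projective kernel, and equivalently the sets with a projective mapping and countably many faces. A semialgebraic set has a projective kernel if and only if it is a polyhedron (Corollary \ref{Coro_poly}). Thus \cite[Theorem 4.4]{XWTT} applies to none of the curved convex sets in \cite[Table 2]{XWTT}. For cones, dropping the regularization does not help (Theorem \ref{Theo_tau}).

Third, we show that the obstruction disappears when the kernel and the starting point are adjusted once to the initial residual (Theorem \ref{Theo_RCQ}). The method then converges R-quadratically under Robinson's condition, which is also necessary for the stated estimate. For convex sets with an available barrier, this removes both the projective mapping and the nondegeneracy condition of \cite{XWTT}. The kernel corresponds to the barrier-based smoothing of Chua and Li \cite{ChuaLi}, which Chua and Hien \cite{ChuaHien} used to obtain superlinear convergence for variational inequalities over definable sets. We need neither definability nor semismoothness.

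\begin{table}[tb]
\centering\small
\begin{tabular}{l|l|l}
\hline
\textbf{Kernel} & \textbf{Constraint qualification} & \textbf{Sets on which it suffices}\\ \hline
Fixed & Facial nondegeneracy & All\\
Fixed & Nondegeneracy & Exactly the faceted sets (Definition \ref{Def_faceted})\\
Rescaled once & Robinson's condition & All\\ \hline
\end{tabular}
\caption{Conditions for quadratic convergence of \eqref{Eq_BPM} under Assumption \ref{Ass}.}
\label{Table_summary}
\end{table}

\subsection{Organization}

Section 2 fixes notation and terminology. Section 3 analyzes \eqref{Eq_BPM} with a fixed kernel, and Section 4 classifies the sets. Section 5 treats the rescaled method. Section 6 concludes.

\section{Preliminaries}

We write $\ball(x;r)$ for the closed Euclidean ball, $\Pi_C$ for the projection onto a closed convex set $C$, $\ext C$ for the set of extreme points, and $\TX$ for the tangent cone. Standard facts of convex analysis are taken from \cite{Rockafellar}. In particular, the lower semicontinuous extension of a kernel $\phi$ is a Legendre function, and $\nabla\phi$ is a diffeomorphism from $\intX$ onto $\operatorname{int}\dom\phi^*$ with inverse $\nabla\phi^*$. Thus $\nabla^2\phi^*(\nabla\phi(z))=W_\phi(z)$, and the matrix in (P2) equals $-\nabla^3\phi^*(\nabla\phi(z))[v]$.

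For $z\in\X$, let $F(z)$ be the smallest face of $\X$ containing $z$, and define the subspaces
\[
D(z):=\{v: z\pm tv\in\X\text{ for some }t>0\},\qquad L(z):=\TX(z)\cap-\TX(z)=\NX(z)^\perp .
\]
Then $F(z)=\X\cap(z+D(z))$, $z\in\ri F(z)$, and $D(z)\subseteq L(z)$. For $\eta\in\Rn$, let $E(\eta)$ be the set of maximizers of $\inner{\eta,\cdot}$ over $\X$. So $w\in E(\eta)$ if and only if $\eta\in\NX(w)$.

\begin{defin}
Let $x\in\K$ and $A:=\nabla c(x)^\top$. \emph{Robinson's condition} holds at $x$ if $A\,\TX(x)=\Rp$. The point $x$ is \emph{nondegenerate} if $A\,L(x)=\Rp$. It is \emph{facially nondegenerate} if there are $\gamma,r>0$ such that
\[
\norm{\Pi_{D(z)}A^\top\lambda}\ge\gamma\norm\lambda\qquad\text{for all } z\in\X\cap\ball(x;r),\ \lambda\in\Rp .
\]
\end{defin}
Each of the last two conditions implies the one before it.

\begin{defin}
Let $U$ be a bounded open set, and suppose the iterates of \eqref{Eq_BPM} exist for every $x_0\in U\cap\intX$. The method \emph{converges uniformly on $U$} if all these iterates lie in one compact set and $\sup_{x_0}\norm{c(x_k)}\to0$ as $k\to\infty$. It \emph{converges quadratically on $U$ with constant $C$} if, for all such $x_0$ and all $k$,
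\begin{equation}\label{Eq_quad}
\norm{c(x_{k+1})}\le C\norm{c(x_k)}^2\le\tfrac12\norm{c(x_k)},\qquad \norm{x_{k+1}-x_k}\le C\norm{c(x_k)} .
\end{equation}
\end{defin}
Estimates of the form \eqref{Eq_quad} are the ones established in \cite{XWTT}. They imply uniform convergence, and Q-quadratic convergence of $x_k$ to a point of $\K$. Our negative results exclude uniform convergence at any rate. They do not exclude the convergence of an individual run.

Every $\X$ has a self-concordant barrier $B$ with some parameter $\nu\ge1$ \cite{NN}. Such a $B$ is convex and $C^3$ on $\intX$ and tends to $+\infty$ at the boundary. With $\norm v_z:=(v^\top\nabla^2B(z)v)^{1/2}$, it satisfies for $z\in\intX$ (see \cite{NN} and \cite[Chapter 4]{Nesterov})
\begin{align}
&|\nabla^3B(z)[u,u,v]|\le2\norm u_z^2\norm v_z&&(u,v\in\Rn),\label{Eq_B1}\\
&\inner{\nabla B(z),w-z}\le\nu&&(w\in\X),\label{Eq_B2}\\
&\inner{\nabla B(w)-\nabla B(z),w-z}\ge\norm{w-z}_z^2/(1+\norm{w-z}_z)&&(w\in\intX).\label{Eq_B3}
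\end{align}
We put $\phi_B:=\frac12\norm\cdot^2+B$, which is a kernel, and $q_z(w):=\nu-\inner{\nabla B(z),w-z}$. The function $q_z$ is affine and nonnegative on $\X$, and $q_z(z)=\nu$.

\section{Convergence analysis}

Section \ref{Sub_basic} collects elementary estimates. Section \ref{Sub_boundary} derives a necessary condition that is valid for all kernels, and Section \ref{Sub_quad} proves the matching sufficient condition.

\subsection{Basic properties}\label{Sub_basic}

The first lemma records two consequences of self-concordance.

\begin{lem}\label{Le_barrier}
\begin{enumerate}
\item[(a)] For $z\in\intX$ and $w\in\X$, we have $\norm{w-z}_z\le2+\nu+q_z(w)$. In particular, if $z\pm v\in\X$, then $\norm v_z\le2+3\nu$ and $|\inner{\nabla B(z),v}|\le\nu$.
\item[(b)] The function $\psi:=\phi_B^*$ is finite and $C^3$ on $\Rn$, its Hessian is $2$-Lipschitz, and
\begin{equation}\label{Eq_stable}
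0\prec\nabla^2\psi(y)\preceq I,\qquad \nabla^2\psi(y+v)\preceq e^{2\norm v}\,\nabla^2\psi(y)\qquad(y,v\in\Rn).
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $m=(z+w)/2$, so that $m-z=w-m$. By \eqref{Eq_B3} and \eqref{Eq_B2},
\[
\tfrac12\norm{w-z}_z-1\le\inner{\nabla B(m),w-m}-\tfrac12\inner{\nabla B(z),w-z}\le\nu+\tfrac12(q_z(w)-\nu).
\]
This is the first claim. The second follows since $q_z(z\pm v)\ge0$ and $q_z(z+v)+q_z(z-v)=2\nu$.

(b) Strong convexity gives finiteness of $\psi$ and $W:=\nabla^2\psi(y)\preceq I$. With $z=\nabla\psi(y)$, we have $\nabla^3\psi(y)[u,u,v]=-\nabla^3B(z)[Wu,Wu,Wv]$ and $\norm{Wu}_z^2\le u^\top Wu\le\norm u^2$. So \eqref{Eq_B1} gives $|\nabla^3\psi(y)[u,u,v]|\le2\norm v\,u^\top Wu$. Both remaining claims follow by integration.
\end{proof}

The next lemma is the usual Newton estimate, written in the variable $y=\nabla\phi(z)$.

\begin{lem}\label{Le_Newton}
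For each $\Lambda\ge1$ there is $C=C(\Lambda)$ with the following property. Let $\phi$ be a kernel, $x_0\in\intX$ and $y_0=\nabla\phi(x_0)$. Suppose that
\begin{enumerate}
\item[(i)] $\nabla^2\phi^*$ is defined, bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\ball(y_0;1/\Lambda)$;
\item[(ii)] $\nabla c$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\ball(x_0;1)$, and $\tau(t)\le\Lambda t$ for $t\le1$;
\item[(iii)] $\nabla c(x_0)^\top W_\phi(x_0)\nabla c(x_0)\succeq I/\Lambda$.
\end{enumerate}
If $\norm{c(x_0)}\le1/(2C)$, then the iterates of \eqref{Eq_BPM} exist and satisfy \eqref{Eq_quad}.
\end{lem}
\begin{proof}
The mapping $G=\nabla\phi^*$ sends $\ball(y_0;1/\Lambda)$ into $\ball(x_0;1)$. Let $g=c\circ G$ and $S=\nabla c(G)^\top\nabla^2\phi^*\,\nabla c(G)$. Both $\nabla g$ and $S$ have Lipschitz constants depending only on $\Lambda$. Hence $S\succeq I/(2\Lambda)$ on $\ball(y_0;\delta)$ for some $\delta=\delta(\Lambda)\le1/\Lambda$.

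Take $y$ in this ball with $\norm{g(y)}\le1$. Put $\mu=\tau(\norm{g(y)})$, $\lambda=(S(y)+\mu I)^{-1}g(y)$ and $d=\nabla c(G(y))\lambda$. Then $\norm d\le2\Lambda^2\norm{g(y)}$, and the linearized residual $g(y)-\nabla g(y)^\top d=\mu\lambda$ has norm at most $2\Lambda^2\norm{g(y)}^2$. If $y-d$ also lies in the ball, Taylor's formula gives $\norm{g(y-d)}\le C_1(\Lambda)\norm{g(y)}^2$.

Let $C=\max\{C_1,2\Lambda^2/\delta\}$. By induction, each step at least halves the residual, and the steps $d$ have total length at most $4\Lambda^2\norm{c(x_0)}\le\delta$. Finally, $\norm{x_{k+1}-x_k}\le2\Lambda^3\norm{c(x_k)}\le C\norm{c(x_k)}$.
\end{proof}

\subsection{Behavior near the boundary}\label{Sub_boundary}

Long gradients of a kernel are asymptotically normal, and every normal arises in this way. Part (a) below is essentially \cite[Lemma 4.2]{ABB}.

\begin{lem}\label{Le_normal}
Let $\phi$ be a kernel.
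\begin{enumerate}
\item[(a)] If $w_j\in\intX$, $w_j\to w$, $s_j\to\infty$ and $\nabla\phi(w_j)/s_j\to\eta$, then $\eta\in\NX(w)$.
\item[(b)] If $\eta\in\NX(z)$, there are $z_s\in\intX$ with $z_s\to z$ and $\nabla\phi(z_s)/s\to\eta$ as $s\to\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For $a\in\intX$, divide $\inner{\nabla\phi(w_j)-\nabla\phi(a),w_j-a}\ge0$ by $s_j$ and pass to the limit.

(b) Let $z_s$ minimize $\phi(w)+\frac s2\norm{w-z-\eta}^2$. A Legendre function has no subgradients at the boundary, so $z_s\in\intX$ and $\nabla\phi(z_s)/s=z+\eta-z_s$. For fixed $a\in\intX$, monotonicity of $\nabla\phi$ gives $\norm{z_s-a}\le\norm{z+\eta-a-\nabla\phi(a)/s}$, so $z_s$ is bounded. By (a), each cluster point $w$ satisfies $z+\eta-w\in\NX(w)$. Hence $w=\Pi_\X(z+\eta)=z$.
\end{proof}

Normals detect only exposed faces. The following lemma lets us pass to arbitrary faces.

\begin{lem}\label{Le_exposed}
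For every $z\in\X$ there are $z_j\to z$ in $\X$ and $\eta_j\in\NX(z_j)$ such that all cluster points of any sequence $w_j\in E(\eta_j)$ lie in $F(z)$.
\end{lem}
\begin{proof}
Let $Y=\X\cap\ball(z;1)$ and $\theta(w)=\dist(w,z+D(z))$. A convex combination of points of $Y$ that equals $z$ involves only points of $F(z)$, where $\theta=0$. So the closed convex set $\conv\{(w,t):w\in Y,\ t\le\theta(w)\}$ contains $(z,0)$ but not $(z,j^{-3})$. Strict separation gives an affine function $\ell_j$ with $\ell_j\ge\theta$ on $Y$ and $\ell_j(z)\le j^{-3}$.

For $j\ge2$, let $z_j$ minimize $\ell_j(w)+\norm{w-z}^2/j$ over $Y$. Then $\ell_j(z_j)\le j^{-3}$ and $\norm{z_j-z}\le1/j$. In particular $\eta_j:=-\nabla\ell_j-2(z_j-z)/j\in\NX(z_j)$. For $w\in E(\eta_j)\cap Y$ we have $\inner{\eta_j,w-z_j}=0$, and therefore
\[
\theta(w)\le\ell_j(w)=\ell_j(z_j)-\tfrac2j\inner{z_j-z,w-z_j}\le j^{-3}+4j^{-2}.
\]
Suppose $w_j\in E(\eta_j)$ converges to $w$ along a subsequence. For a small fixed $t>0$, the bound applies to $z_j+t(w_j-z_j)$. Thus $\theta(z+t(w-z))=0$, and $w\in F(z)$.
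\end{proof}

We obtain a necessary condition for uniform convergence that does not involve the kernel.

\begin{prop}\label{Prop_faces}
Suppose that, for some kernel, \eqref{Eq_BPM} converges uniformly on $U$ with all iterates in a compact set $Z$. Then $F(z)\cap\M\cap Z\ne\emptyset$ for every $z\in U\cap\X$.
\end{prop}
\begin{proof}
Fix $z'\in U\cap\X$, $\eta\in\NX(z')$ and $\varepsilon>0$. Choose $k$ with $\sup_{x_0}\norm{c(x_k)}\le\varepsilon$. Start the method at the points $z_s\to z'$ of Lemma \ref{Le_normal}(b), and let $w_s$ be the first iterate with $\norm{c(w_s)}\le\varepsilon$. At most $k$ steps precede it, and each of them satisfies
\[
\norm{d}\le\tau(\varepsilon)^{-1}\max_{w\in Z}\norm{\nabla c(w)}\,\norm{c(w)}.
\]
Hence $\nabla\phi(w_s)-\nabla\phi(z_s)$ is bounded, and $\nabla\phi(w_s)/s\to\eta$. By Lemma \ref{Le_normal}(a), any cluster point $w$ of $w_s$ lies in $E(\eta)\cap Z$, and $\norm{c(w)}\le\varepsilon$. Letting $\varepsilon\to0$ gives $E(\eta)\cap\M\cap Z\ne\emptyset$. Apply this to the pairs $(z_j,\eta_j)$ of Lemma \ref{Le_exposed} and take a cluster point.
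\end{proof}

\subsection{Local quadratic convergence}\label{Sub_quad}

For the converse, we turn information about the faces into a lower bound for $W_{\phi_B}$ at interior points. The bound does not depend on the distance to the boundary.

\begin{prop}\label{Prop_lower}
Let $z\in\intX$, $\norm u=1$ and $\gamma,r\in(0,1]$. If $\norm{\Pi_{D(w)}u}\ge\gamma$ for all $w\in\X\cap\ball(z;r)$, then
\[
u^\top W_{\phi_B}(z)\,u\ge\frac{\gamma^6r^2}{200\,\nu^2}.
\]
\end{prop}
\begin{proof}
Put $\alpha=\gamma^2r^2/(4\nu)$, and let $w$ minimize
\[
\Phi(w):=\alpha\,q_z(w)+\tfrac{\gamma^2}2\norm{w-z}^2-\inner{u,w-z}^2
\]
over $\X\cap\ball(z;r)$. There is a unit vector $v\in D(w)$ with $\inner{u,v}\ge\gamma$. The second derivative of $\Phi$ along $v$ is at most $-\gamma^2$, and $w\pm tv\in\X$ for small $t$. So minimality forces $\norm{w-z}=r$. Now $\Phi(w)\le\Phi(z)=\gamma^2r^2/4$ gives
\[
\tfrac14\gamma^2r^2+\alpha\,q_z(w)\le\inner{u,w-z}^2\le r^2 .
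\]
Thus $0\le q_z(w)\le4\nu/\gamma^2$, and Lemma \ref{Le_barrier}(a) yields $\norm{w-z}_z\le7\nu/\gamma^2$. By the Cauchy--Schwarz inequality,
\[
\tfrac14\gamma^2r^2\le\inner{u,w-z}^2\le u^\top W_{\phi_B}(z)u\,\big(r^2+\norm{w-z}_z^2\big)\le\frac{50\nu^2}{\gamma^4}\,u^\top W_{\phi_B}(z)u. \qedhere
\]
\end{proof}

The two propositions give the main result of this section.

\begin{theo}\label{Theo_FN}
For $x\in\K$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The point $x$ is facially nondegenerate.
\item[(b)] For every self-concordant barrier $B$, there are a neighborhood $U$ of $x$ and $C,\delta>0$ such that, for each $\norm b\le\delta$, the method with kernel $\phi_B$ applied to $c-b$ converges quadratically on $U$ with constant $C$.
\item[(c)] For some kernel, there are a neighborhood $U$ of $x$ and $C,\delta>0$ such that, for each $\norm b\le\delta$, the method applied to $c-b$ converges uniformly on $U$ and satisfies $\norm{x_k-x_0}\le C\norm{c(x_0)-b}$ for all $k$.
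\end{enumerate}
\end{theo}
\begin{proof}
(a)$\Rightarrow$(b). Let $A=\nabla c(x)^\top$. Apply Proposition \ref{Prop_lower} to the unit vectors of $\range A^\top$. It shows that $AW_{\phi_B}(z)A^\top$ is uniformly positive definite for interior points $z$ near $x$. Since $W_{\phi_B}\preceq I$ and $\nabla c$ is continuous, so is $\nabla c(z)^\top W_{\phi_B}(z)\nabla c(z)$. By Lemma \ref{Le_barrier}(b), Lemma \ref{Le_Newton} applies with one $\Lambda$ to all $x_0$ near $x$ and all small $b$.

(b)$\Rightarrow$(c). Sum the estimates \eqref{Eq_quad}.

(c)$\Rightarrow$(a). Take $z\in U\cap\X$ with $\norm{c(z)}<\delta$, a unit vector $\lambda\in\Rp$, and $b=c(z)+t\lambda$ with $t>0$ small. Iterates started in a sufficiently small ball around $z$ stay in $\ball(z;2Ct)$. By Proposition \ref{Prop_faces}, there is $w_t\in F(z)\cap\ball(z;2Ct)$ with $c(w_t)=c(z)+t\lambda$. A cluster point $v$ of $(w_t-z)/t$ as $t\to0$ satisfies $v\in D(z)$, $\norm v\le2C$ and $\nabla c(z)^\top v=\lambda$. Hence $\norm{\Pi_{D(z)}\nabla c(z)\lambda}\ge1/(2C)$, and (a) follows from the continuity of $\nabla c$.
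\end{proof}

\begin{examples}[Semidefinite cone]\label{Ex_PSD}
Let $\X=\mathbb S^m_+$ with $m\ge2$, and let the columns of $V\in\mathbb R^{m\times r}$ be an orthonormal basis of the range of $x\in\K$. Then $D(x)=V\mathbb S^rV^\top$. For $z$ near $x$, the space $D(z)$ contains the analogous space built from the $r$ leading eigenvectors of $z$, and that space tends to $D(x)$ as $z\to x$. So $x$ is facially nondegenerate exactly when the matrices $V^\top\nabla c_i(x)V$ are linearly independent. This requires $p\le r(r+1)/2$, whereas nondegeneracy allows $p$ up to $r(r+1)/2+r(m-r)$.

For instance, take $c(z)=ze_1-e_1$, which prescribes the first column of $z$. The point $x=e_1e_1^\top$ is nondegenerate. For $v=e_1+te_2$ with $t\ne0$, the face $\mathbb R_+vv^\top$ misses $\M$. By Proposition \ref{Prop_faces}, no kernel gives uniform convergence on any neighborhood of $x$.
\end{examples}

\section{Sets that admit a projective kernel}

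In this section we show that the following geometric property decides whether nondegeneracy is enough.

\begin{defin}\label{Def_faceted}
The set $\X$ is \emph{faceted} if every $x\in\X$ has a neighborhood in which all points $z\in\X$ satisfy $\dim D(z)\ge\dim L(x)$.
\end{defin}

Taking $z=x$ shows that $D=L$ on a faceted set. Polyhedra are faceted. So is the closed convex hull of $\{(1/j,1/j^2):j=1,2,\dots\}\subset\mathbb R^2$, which is not polyhedral. Indeed, its extreme points form a closed set on which $L=\{0\}$, and every other boundary point lies in an open edge.

\subsection{Geometry of faceted sets}

On a faceted set, short chords persist under perturbation of their midpoint. The proof is in the spirit of Papadopoulou's work on stable convex sets \cite{Papadopoulou}.

\begin{lem}\label{Le_chord}
Let $w\in\X$ and $r>0$ satisfy $\dim D(z)\ge\dim D(w)$ for all $z\in\X\cap\ball(w;2r)$. Let $w_j\to w$ in $\X$, and let $v\in D(w)$ with $\norm v\le r$. Then, along a subsequence, there are $v_j\to v$ with $w_j\pm v_j\in\X$.
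\end{lem}
\begin{proof}
Let $m=\dim D(w)$. Write $w_j=\sum_{i=0}^n\alpha_{ij}e_{ij}$ as a convex combination of extreme points of the compact set $\X\cap\ball(w;2r)\cap(w_j+D(w)^\perp)$. Along a subsequence, $\alpha_{ij}\to\alpha_i$ and $e_{ij}\to e_i$. If $\alpha_i>0$, then $e_i\in F(w)\cap(w+D(w)^\perp)=\{w\}$.

Fix such an $i$. For large $j$, extremality gives $D(e_{ij})\cap D(w)^\perp=\{0\}$, so $\dim D(e_{ij})=m$. The relative boundary of $F(e_{ij})$ consists of faces of dimension less than $m$, and hence misses $\ball(w;2r)$. Therefore $e_{ij}+u\in\X$ for all $u\in D(e_{ij})$ with $\norm u\le r$. It follows that every limit of the subspaces $D(e_{ij})$ is an $m$-dimensional subspace of $D(w)$, so $D(e_{ij})\to D(w)$. Now take $v_j=\sum_{i:\alpha_i>0}\alpha_{ij}\Pi_{D(e_{ij})}v$.
\end{proof}

To study points where $D\ne L$, we use the slice $Y_x:=\X\cap(x+D(x)^\perp)\cap\ball(x;1)$. Note that $x\in\ext Y_x$.

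\begin{lem}\label{Le_slice}
Let $e\in\ext Y_x$ with $\norm{e-x}<1$. Then $F(e)\cap Y_x=\{e\}$ and $\dim D(e)\le\dim D(x)$. If $\dim L(e)>\dim D(x)$, then $e$ is not isolated in $\ext Y_x$.
\end{lem}
\begin{proof}
Extremality gives $D(e)\cap D(x)^\perp=\{0\}$, which implies the first two claims.

The space $x+D(x)^\perp$ meets $\intX$: for $a\in\intX$ and small $t>0$, it contains the midpoint of $x+t(a-x)$ and $x-t\Pi_{D(x)}(a-x)$. So the tangent cone of $Y_x$ at $e$ is $\TX(e)\cap D(x)^\perp$. If $\dim L(e)>\dim D(x)$, this cone contains a line.

Suppose $e$ is isolated, and let $Z$ be the closure of $\ext Y_x\setminus\{e\}$. Then $\conv Z$ is compact and does not contain $e$, and $Y_x=\conv(\{e\}\cup Z)$. The cone generated by $Y_x-e$ is therefore closed and contains no line, a contradiction.
\end{proof}

Every set that is not faceted carries a problem like the one in Example \ref{Ex_PSD}.

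\begin{lem}\label{Le_bad}
If $\X$ is not faceted, there are $x\in\X$, $p\ge1$ and $A\in\mathbb R^{p\times n}$ with $A\,L(x)=\Rp$, such that every neighborhood of $x$ contains a point $z\in\X$ for which
\begin{equation}\label{Eq_bad}
x\notin F(z)\quad\text{and}\quad A\text{ is injective on }\spn(F(z)-x).
\end{equation}
\end{lem}
\begin{proof}
Let Definition \ref{Def_faceted} fail at $x$, and put $p=\dim L(x)$. We claim there are $z_j\to x$ with $\dim D(z_j)<p$ and $x\notin F(z_j)$. If $\dim D(x)=p$, any sequence violating the definition will do, since $x\in F(z_j)$ would imply $F(x)\subseteq F(z_j)$. If $\dim D(x)<p$, Lemma \ref{Le_slice} provides such a sequence in $\ext Y_x\setminus\{x\}$.

The countably many subspaces $L(x)$ and $\spn(F(z_j)-x)$ have dimension at most $p$. Almost every $A\in\mathbb R^{p\times n}$ is injective on all of them.
\end{proof}

\subsection{Choosing the kernel}

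We build a weakly projective kernel by averaging the projection onto $\X$. Smoothing a maximizer by random perturbations is a familiar device, see for example \cite{Berthet}. What needs proof here is the behavior at the boundary. For a nonempty closed convex set $C$ and a standard Gaussian vector $\xi\in\Rn$, define
\[
h_C(y):=\max_{w\in C}\ \inner{y,w}-\tfrac12\norm w^2,\qquad \psi_C(y):=\Ex\,h_C(y+\xi).
\]

\begin{prop}\label{Prop_Gauss}
If $\X$ is faceted, then $\phi:=\psi_\X^*$ is a weakly projective kernel, and $W_\phi$ is a projective mapping.
\end{prop}
\begin{proof}
\emph{Interior properties.} We have $\nabla h_C=\Pi_C$, and almost everywhere $\nabla\Pi_C$ is symmetric with $0\preceq\nabla\Pi_C\preceq I$. The function $\psi_C$ is smooth, $\nabla\psi_C(y)=\Ex\,\Pi_C(y+\xi)$, and
\[
\nabla^2\psi_C(y)=\Ex\,\nabla\Pi_C(y+\xi)=\Ex\,[\Pi_C(y+\xi)\xi^\top],\qquad
\nabla^3\psi_C(y)[v]=\Ex\,[\inner{\xi,v}\nabla\Pi_C(y+\xi)].
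\]
Hence $\norm{\nabla^3\psi_C(y)[v]}\le\norm v$. Moreover, $\nabla^2\psi_C(y)u=0$ if and only if $\inner{u,\Pi_C(\cdot)}$ is constant, so
\begin{equation}\label{Eq_null}
\nul\nabla^2\psi_C(y)=(C-C)^\perp\qquad\text{for all }y.
\end{equation}
In particular $\nabla^2\psi_\X\succ0$. Since $h_\X\le\psi_\X\le h_\X+n/2$, we have $\dom\phi=\X$. So $\phi$ is a smooth kernel satisfying (P2).

\emph{Limits at a point of $\X$.} Let $z_j=\nabla\psi_\X(y_j)\to x\in\X$, and put $F=F(x)$ and $h_j=h_\X(y_j+\cdot)-h_\X(y_j)$. The gradients $\nabla h_j$ are $1$-Lipschitz, and $\norm{\nabla h_j(0)-z_j}\le\sqrt n$. Along a subsequence, $h_j$ converges in $C^1_{\rm loc}$ to a convex function $h$. By dominated convergence,
\begin{equation}\label{Eq_limit}
x=\Ex\,\nabla h(\xi),\qquad W_\phi(z_j)\to\Ex\,[\nabla h(\xi)\xi^\top].
\end{equation}
The support of $\nabla h(\xi)$ is the closure of $\dom h^*$, a convex subset of $\X$. The mean $x$ lies in its relative interior. Hence $x\in\dom h^*\subseteq F$.

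We have $h_j^*=\frac12\norm\cdot^2+\ell_j$, where $\ell_j$ is affine on $\X$ and $+\infty$ elsewhere. Conjugation preserves epi-convergence of convex functions \cite[Theorem 11.34]{RW}. So $\ell_j$ epi-converges to $\ell:=h^*-\frac12\norm\cdot^2$, which is therefore proper, closed and convex. Let $w\in\ri F\cap\dom\ell$, and choose $w_j\to w$ with $\ell_j(w_j)\to\ell(w)$. With $v_j$ from Lemma \ref{Le_chord}, we have $\ell_j(w_j+v_j)+\ell_j(w_j-v_j)=2\ell_j(w_j)$. In the limit,
\begin{equation}\label{Eq_mid}
\ell(w+v)+\ell(w-v)\le2\ell(w)\qquad\text{for all }v\in D(x),\ \norm v\le r.
\end{equation}
Because $\X$ is faceted, $r>0$ can be chosen locally uniformly on $\ri F$. Thus $\ri F\cap\dom\ell$ is nonempty, open and closed in $\ri F$, and so equals $\ri F$. By convexity, \eqref{Eq_mid} is an equality. Hence $\ell$ is affine on $\ri F$, and by closedness on $F$.

It follows that $h$ and $h_F(\bar y+\cdot)$ differ by a constant for some $\bar y$. Then \eqref{Eq_limit} reads $x=\nabla\psi_F(\bar y)$ and $W_\phi(z_j)\to\nabla^2\psi_F(\bar y)$. By \eqref{Eq_null}, the first equation determines $\bar y$ modulo $D(x)^\perp$, and $\nabla\psi_F$ is invariant under translations by $D(x)^\perp$. So the limit of $W_\phi(z_j)$ depends only on $x$, and its null space is $D(x)^\perp=L(x)^\perp=\spn\NX(x)$. This proves (P1).

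Finally, for $z=\nabla\psi_\X(y)$, Taylor's formula gives $\norm{\nabla\psi_\X(y+v)-z-W_\phi(z)v}\le\frac12\norm v^2$. Hence \eqref{Eq_Q} holds with $\rho=\frac12$ on $\intX$, and by continuity on $\X$.
\end{proof}

\subsection{Classification}

We can now answer the question of the introduction for every set satisfying Assumption \ref{Ass}.

\begin{theo}\label{Theo_class}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The set $\X$ is faceted.
\item[(b)] The set $\X$ has a projective mapping and at most countably many faces.
\item[(c)] The set $\X$ has a weakly projective kernel.
\item[(d)] For every $c$, every nondegenerate $x\in\K$ and every self-concordant barrier $B$, the method with kernel $\phi_B$ converges quadratically on a neighborhood of $x$.
\item[(e)] For every affine $c$ and every nondegenerate $x\in\K$, the method with some kernel converges uniformly on a neighborhood of $x$.
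\end{enumerate}
\end{theo}
\begin{proof}
(a)$\Rightarrow$(d). By Theorem \ref{Theo_FN}, it suffices to show that $x$ is facially nondegenerate. Otherwise there are $z_j\to x$ and unit vectors $\lambda_j\to\lambda$ with $\Pi_{D(z_j)}\nabla c(x)\lambda_j\to0$. By Lemma \ref{Le_chord}, every small $v\in D(x)=L(x)$ is a subsequential limit of vectors $v_j\in D(z_j)$. So $\nabla c(x)\lambda\perp L(x)$, which contradicts nondegeneracy.

The implication (d)$\Rightarrow$(e) is immediate, and (a)$\Rightarrow$(c) is Proposition \ref{Prop_Gauss}.

(c)$\Rightarrow$(e). We verify the hypotheses of Lemma \ref{Le_Newton} with one $\Lambda$ for all interior $x_0$ near $x$. Hypothesis (ii) is clear, and (iii) follows from (P1) and nondegeneracy. For (i), let $\Lambda$ exceed the bounds on $\intX\cap\ball(x;2)$ for $W_\phi$ and for the matrix in (P2) with $\norm v\le1$. Along a segment of length $1/\Lambda$ from $\nabla\phi(x_0)$, the point $\nabla\phi^*(y)$ moves with speed less than $\Lambda$. So it stays in $\ball(x_0;1)$, and it cannot approach the boundary of $\X$ because $y$ is bounded. Hence $\nabla\phi^*$ is defined on the whole segment, and (i) holds.

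(e)$\Rightarrow$(a). If $\X$ is not faceted, take $x$ and $A$ from Lemma \ref{Le_bad}, and let $c(w)=A(w-x)$. By \eqref{Eq_bad}, there are points $z$ arbitrarily close to $x$ with $F(z)\cap\M=\emptyset$. By Proposition \ref{Prop_faces}, (e) fails.

(a)$\Rightarrow$(b). Proposition \ref{Prop_Gauss} gives a projective mapping. Since $D=L$, each convex set $\Pi_\X^{-1}(\ri F(z))=\ri F(z)+\NX(z)$ has dimension $n$. These sets are disjoint for distinct faces, so there are at most countably many.

(b)$\Rightarrow$(a). The function $\dim L=\operatorname{rank}Q$ is lower semicontinuous, so it suffices to prove $D=L$. Suppose $\dim L(x)>\dim D(x)$. Then $\dim L(e)>\dim D(x)$ for all $e\in\X$ in a small open ball around $x$. By Lemma \ref{Le_slice}, the part of $\ext Y_x$ in this ball has no isolated points. It is a nonempty $G_\delta$ set, so it is uncountable by Baire's theorem. Its points $e$ have distinct faces $F(e)$, which contradicts (b).
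\end{proof}

For semialgebraic sets, we can also settle the existence of projective kernels in the original sense.

\begin{coro}\label{Coro_poly}
A semialgebraic $\X$ is faceted if and only if it is a polyhedron, and if and only if it has a projective kernel in the sense of \cite[Condition 4.1]{XWTT}.
\end{coro}
\begin{proof}
A set with a projective kernel is faceted by Theorem \ref{Theo_class}.

Let $\X$ be faceted and semialgebraic. Consider the unit vectors $\eta$ such that $\NX(z)=\mathbb R_+\eta$ for some $z$. They form a semialgebraic set. This set is countable because $\NX(z)$ depends only on $F(z)$, and so it is finite. Since $\X$ is the intersection of the corresponding supporting half-spaces \cite[Theorem 18.8]{Rockafellar}, it is a polyhedron.

Now let $\X=\{z:\inner{a_i,z}\le b_i,\ i=1,\dots,m\}$ with $a_i\ne0$, and let $B(z)=-\sum_i\log(b_i-\inner{a_i,z})$. The kernel $\phi_B$ tends to $+\infty$ at the boundary and satisfies (P2) by Lemma \ref{Le_barrier}(b). Append the coordinate vectors to the list of the $a_i$. Then $W:=W_{\phi_B}=(\sum_ia_ia_i^\top/\omega_i)^{-1}$, where $\omega_i=(b_i-\inner{a_i,z})^2$ for $i\le m$ and $\omega_i=1$ otherwise.

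For a matrix $G$ of full row rank, $(G\Delta G^\top)^{-1}G\Delta$ is bounded over all positive diagonal matrices $\Delta$ \cite{Stewart,Todd}. Hence the vectors $g_i=Wa_i/\omega_i$ are bounded. As $\partial W/\partial\omega_i=g_ig_i^\top$, the matrix $W$ extends to a locally Lipschitz function on $\X$. If constraint $i$ is active at $x$, then $W(x)a_i=\lim_{z\to x}\omega_ig_i=0$. If $v\in L(x)$, then $v^\top\nabla^2\phi_B(z)v$ stays bounded as $z\to x$, and the inequality $\inner{u,v}^2\le(u^\top W(z)u)(v^\top\nabla^2\phi_B(z)v)$ shows that $v\perp\nul W(x)$. Thus $\nul W(x)=\spn\NX(x)$.
\end{proof}

\subsection{The method without regularization}\label{Sub_tau}

The proof of Proposition \ref{Prop_faces} uses $\tau>0$ to bound the steps. On cones, setting $\tau\equiv0$ replaces stagnation by instability.

\begin{theo}\label{Theo_tau}
Let $\X$ be a cone that is not faceted. Take $x$ and $A$ from Lemma \ref{Le_bad}, and let $c(w)=A(w-x)$ and $\tau\equiv0$. For every kernel and every neighborhood $U$ of $x$, the first iterate of \eqref{Eq_BPM} either fails to exist for some $x_0\in U\cap\intX$, or is an unbounded function of $x_0\in U\cap\intX$.
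\end{theo}
\begin{proof}
Suppose the successor $w^+$ of $w$ exists and is bounded for $w\in U\cap\intX$. After shrinking $U$ to a smaller open neighborhood, there are constants $C$ and $C_a\ge0$, for $a\in\intX$, such that all $w\in U\cap\intX$ satisfy
\begin{equation}\label{Eq_two}
\norm{\nabla\phi(w)}\le C\big(1+\dist(\nabla\phi(w),\range A^\top)\big),\qquad \inner{\nabla\phi(w^+),a}\le C_a .
\end{equation}
Both bounds follow from Lemma \ref{Le_normal}(a), applied to normalized gradients. Failure of the first would give a unit vector in $\NX(x)\cap\range A^\top$, which contradicts $A\,L(x)=\Rp$. Failure of the second would give a unit vector $\eta$ in the polar cone $\X^\circ$ with $\inner{\eta,a}\ge0$, which contradicts $a\in\intX$.

Choose $z\in U$ satisfying \eqref{Eq_bad} and $r>0$ with $\ball(z;r)\subset U$. Let $z'\in\X$ with $\norm{z'-z}<r$, let $\eta\in\NX(z')$, and take $z_s\to z'$ from Lemma \ref{Le_normal}(b). Consider a solution of $\dot w=-W_\phi(w)d(w)$ with $w(0)=z_s$, and put $y=\nabla\phi(w)$. Then
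\[
c(w(t))=e^{-t}c(z_s),\qquad \dot y=\nabla\phi(w^+)-y\in\range A^\top .
\]
While $w(t)\in\ball(z;r)$, the first bound in \eqref{Eq_two} gives $\norm{y(t)}\le C(1+\norm{y(0)})$. So the solution stays away from the boundary of $\X$, and it continues up to the first time $t_s$ at which $t_s=1$ or $\norm{w(t_s)-z}=r$. Integrating the equation for $y$ and using the second bound gives
\[
\inner{y(t_s)-e^{-t_s}y(0),a}\le C_a\qquad\text{for all }a\in\intX .
\]
Along a sequence $s\to\infty$, we have $t_s\to\bar t$, $w(t_s)\to\bar w$ and $y(t_s)/s\to\bar\eta\in\NX(\bar w)$. The last display gives $\bar\eta-e^{-\bar t}\eta\in\X^\circ$. Since $\inner{\bar\eta,\bar w}=0$, we get $\inner{\eta,\bar w}\ge0$, that is, $\bar w\in E(\eta)$. Also $c(\bar w)=e^{-\bar t}c(z')$.

Apply this to the pairs $(z_j,\eta_j)$ of Lemma \ref{Le_exposed} and pass to the limit. We obtain $w\in F(z)$ and $t\in[0,1]$ with $c(w)=e^{-t}c(z)$, where $t=1$ or $\norm{w-z}=r$. The injectivity in \eqref{Eq_bad} gives $w-x=e^{-t}(z-x)$. Here $t>0$, since $t=0$ would give $w=z$. Then $x$ is an affine combination of $w$ and $z$, so $x\in F(z)$. This contradicts \eqref{Eq_bad}.
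\end{proof}

\section{A quadratically convergent method under Robinson's condition}

The obstruction above comes from starting points that are much closer to the boundary of $\X$ than to $\M$. Algorithm \ref{Alg} avoids such points by one shift, and then works at the length scale of the initial residual. The iteration itself is still \eqref{Eq_BPM}. Its kernel is strongly convex, so all iterates exist.

\begin{algorithm}[htbp]
\begin{algorithmic}[1]
\Require A self-concordant barrier $B$, a point $a\in\intX$, a constant $\kappa>0$, and $\hat x\in\X$ with $\varepsilon:=\norm{c(\hat x)}\in(0,1)$.
\State Set $x_0=\hat x+\varepsilon(a-\hat x)$.
\State Set $\phi=\frac1{2\varepsilon}\norm\cdot^2+\varepsilon B$ and $\tau(t)=\kappa t$.
\State Generate $x_1,x_2,\dots$ by \eqref{Eq_BPM}.
\end{algorithmic}
\caption{Bregman proximal method with a rescaled kernel.}
\label{Alg}
\end{algorithm}

\begin{theo}\label{Theo_RCQ}
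Let $x\in\K$, and fix $B$, $a$ and $\kappa>3\norm{\nabla c(x)}$. Robinson's condition holds at $x$ if and only if there are a neighborhood $V$ of $(x,0)\in\Rn\times\Rp$ and constants $C,k_0$ with the following property. For all $(\hat x,b)\in V$ with $\hat x\in\X$ and $c(\hat x)\ne b$, Algorithm \ref{Alg} applied to $c-b$ converges to a point $x_\infty\in\X$ with $c(x_\infty)=b$, and
\begin{equation}\label{Eq_rate}
\norm{x_k-x_\infty}\le C\,\norm{c(\hat x)-b}\;2^{-2^{k-k_0}}\qquad\text{for all }k\ge0 .
\end{equation}
\end{theo}
\begin{proof}
Let $A=\nabla c(x)^\top$. Suppose first that the property holds, and take $\hat x=x$ and $b=t\lambda$ with $\lambda\ne0$. Then $\norm{x_\infty-x}=O(t)$ as $t\downarrow0$. A cluster point $v$ of $(x_\infty-x)/t$ lies in $\TX(x)$ and satisfies $Av=\lambda$. So Robinson's condition holds.

Conversely, assume Robinson's condition. It suffices to show that every sequence of admissible data $(\hat x_j,b_j)\to(x,0)$ has a subsequence on which the conclusion holds with fixed $C$ and $k_0$. We suppress the index $j$ on $\varepsilon$, $x_0$ and $\phi$. Note that $\varepsilon\to0$ and $x_0\to x$.

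\emph{Step 1: rescaling.} Write $z=x_0+\varepsilon\zeta$. The function $B_j(\zeta)=B(z)$ is a self-concordant barrier with parameter $\nu$ for $\X_j=(\X-x_0)/\varepsilon$. Define
\[
c_j(\zeta)=\frac{c(z)-b_j}\varepsilon,\qquad f_j(\zeta)=\tfrac12\norm\zeta^2+B_j(\zeta)-B_j(0)-\inner{\nabla B_j(0),\zeta}.
\]
Then $\nabla\phi(z)-\nabla\phi(x_0)=\nabla f_j(\zeta)$, $W_\phi(z)=\varepsilon W_{f_j}(\zeta)$ and $\nabla c(z)=\nabla c_j(\zeta)$. As $\tau$ is linear, the points $\zeta_k=(x_k-x_0)/\varepsilon$ are exactly the iterates of \eqref{Eq_BPM} for $(\X_j,c_j,f_j)$, started at $\zeta_0=0$.

The vectors $c_j(0)$ are bounded. Along a subsequence, $c_j$ converges in $C^1_{\rm loc}$ to $\zeta\mapsto\bar c+A\zeta$ for some $\bar c$, and the Lipschitz constants of $\nabla c_j$ on bounded sets tend to $0$. If $\ball(a;r)\subseteq\X$, then $\ball(0;r)\subseteq\X_j$. So $\nabla B_j(0)$ and $\nabla^2B_j(0)$ are bounded, by Lemma \ref{Le_barrier}(a).

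The conjugates $\psi_j=f_j^*$ satisfy the conclusions of Lemma \ref{Le_barrier}(b), with $\psi_j(0)=0$ and $\nabla\psi_j(0)=0$. Along a further subsequence, $\psi_j\to\psi$ in $C^2_{\rm loc}$. The bound on $\nabla^2B_j(0)$ gives $\nabla^2\psi(0)\succ0$, and therefore $\psi$ satisfies \eqref{Eq_stable}.

\emph{Step 2: the limit problem is coercive.} Let $g(\lambda)=\psi(A^\top\lambda)+\inner{\bar c,\lambda}$. For $\zeta\in\operatorname{int}\TX(x)$, there is $t>0$ with $x+t\zeta\in\intX$. Hence $2\zeta\in\X_j$ for large $j$. Convexity and \eqref{Eq_B2} give
\[
B_j(\zeta)-B_j(0)\le\inner{\nabla B_j(\zeta),2\zeta-\zeta}\le\nu .
\]
So $f_j(\zeta)\le C_\zeta$ for large $j$, and $\psi(y)\ge\inner{y,\zeta}-C_\zeta$ for all $y$. Robinson's condition implies $A(\operatorname{int}\TX(x))=\Rp$. Choosing $\zeta$ so that $A\zeta+\bar c$ runs through the signed coordinate vectors shows that $g(\lambda)-\norm\lambda_\infty$ is bounded below.

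\emph{Step 3: the limit iteration converges.} Since $A\nabla^2\psi A^\top\succ0$, the update maps in the variable $y=\nabla f_j(\zeta)$ converge locally uniformly to a continuous map. Hence, for each fixed $k$, we have $\nabla f_j(\zeta_k)\to A^\top\lambda_k$ and $c_j(\zeta_k)\to g_k:=\nabla g(\lambda_k)$ as $j\to\infty$, where
\[
\lambda_0=0,\qquad\lambda_{k+1}=\lambda_k+s_k,\qquad s_k=-\big(\nabla^2g(\lambda_k)+\kappa\norm{g_k}I\big)^{-1}g_k .
\]
This is the gradient-regularized Newton method, which Doikov \cite{Doikov} analyzed for quasi-self-concordant functions. We need only its descent property. Since $\norm{A^\top s_k}\le\norm A/\kappa\le\frac13$ and $e^{2/3}<2$, Taylor's formula and \eqref{Eq_stable} give
\[
g(\lambda_{k+1})\le g(\lambda_k)+\inner{g_k,s_k}+s_k^\top\nabla^2g(\lambda_k)s_k=g(\lambda_k)-\kappa\norm{g_k}\norm{s_k}^2 .
\]
By Step 2, the sequence $\lambda_k$ is bounded and $\norm{g_k}\norm{s_k}^2\to0$. As $\norm{s_k}\ge\norm{g_k}/(\norm A^2+\kappa\norm{g_k})$, we conclude that $g_k\to0$.

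\emph{Step 4: the quadratic phase.} Because $\lambda_k$ is bounded, there is a single $\Lambda$ such that, for each $k$, hypotheses (i)--(iii) of Lemma \ref{Le_Newton} hold for $(f_j,c_j)$ at $\zeta_k$ for all large $j$. Fix $k_0$ with $\norm{g_{k_0}}<1/(2C(\Lambda))$. For large $j$, the lemma applies from $\zeta_{k_0}$ on. So $\zeta_k$ converges to a zero $\zeta_\infty\in\X_j$ of $c_j$, and
\[
\norm{\zeta_k-\zeta_\infty}\le2C(\Lambda)\norm{c_j(\zeta_k)}\le2\cdot2^{-2^{k-k_0}}\qquad(k\ge k_0).
\]
The points $\zeta_0,\dots,\zeta_{k_0}$ are bounded uniformly in $j$. Multiplying by $\varepsilon$ gives \eqref{Eq_rate}.
\end{proof}

\begin{rmk}
By \eqref{Eq_rate}, accuracy $\delta$ is reached within $\log_2\log_2(1/\delta)+O(1)$ iterations, uniformly over the neighborhood. This uniform rate is R-quadratic. Each run is also eventually Q-quadratic, but the constant our proof gives in \eqref{Eq_quad} is of order $1/\varepsilon$.
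\end{rmk}

\begin{examples}[A set without a projective mapping]
Let $\X=\{z\in\mathbb R^3:z_1^2+z_3^2\le1,\ z_2^2+z_3^2\le1\}$. Then $\dim L=2$ at $(0,0,1)$, while $\dim L=1$ at $(t,t,\sqrt{1-t^2})$ for small $t\ne0$. The rank of a continuous matrix field is lower semicontinuous, so $\X$ has no projective mapping. Neither convergence theorem of \cite{XWTT} applies to this set. Theorem \ref{Theo_RCQ} does, with $B(z)=-\log(1-z_1^2-z_3^2)-\log(1-z_2^2-z_3^2)$.
\end{examples}

\section{Conclusion}

With a fixed kernel, the Bregman proximal method \eqref{Eq_BPM} is governed by the faces of $\X$. Facial nondegeneracy is its exact constraint qualification, and ordinary nondegeneracy suffices exactly on faceted sets, which are the polyhedra in the semialgebraic case. After one shift and one rescaling, the same iteration converges R-quadratically under Robinson's condition on every closed convex set with nonempty interior.

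We have not determined which non-semialgebraic faceted sets also meet the two additional requirements of \cite[Condition 4.1]{XWTT}. By Theorem \ref{Theo_class}, the answer does not affect which convergence rates are attainable. We also report no numerical experiments, and the practical cost of Algorithm \ref{Alg} depends on how cheaply $\nabla\phi$ can be inverted.

\begin{thebibliography}{99}
\bibitem{ABB} F.~Alvarez, J.~Bolte, and O.~Brahic. Hessian Riemannian gradient flows in convex programming. \emph{SIAM J. Control Optim.}, 43:477--501, 2004.
\bibitem{Berthet} Q.~Berthet, M.~Blondel, O.~Teboul, M.~Cuturi, J.-P.~Vert, and F.~Bach. Learning with differentiable perturbed optimizers. In \emph{Advances in Neural Information Processing Systems}, 2020.
\bibitem{CLS} H.~Chen, J.~Li, and A.~M.-C.~So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073.
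\bibitem{ChuaHien} C.~B.~Chua and L.~T.~K.~Hien. A superlinearly convergent smoothing Newton continuation algorithm for variational inequalities over definable sets. \emph{SIAM J. Optim.}, 25, 2015.
\bibitem{ChuaLi} C.~B.~Chua and Z.~Li. A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{Doikov} N.~Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742.
\bibitem{Nesterov} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NN} Yu.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{Papadopoulou} S.~Papadopoulou. On the geometry of stable compact convex sets. \emph{Math. Ann.}, 229:193--200, 1977.
\bibitem{Pauwels} E.~Pauwels. On the nature of Bregman functions. arXiv:2302.02689.
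\bibitem{Robinson} S.~M.~Robinson. Extension of Newton's method to nonlinear functions with values in a cone. \emph{Numer. Math.}, 19:341--347, 1972.
\bibitem{Rockafellar} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{Stewart} G.~W.~Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.}, 112:189--193, 1989.
\bibitem{Todd} M.~J.~Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.}, 38:1006--1018, 1990.
\bibitem{XTWT} N.~Xiao, T.~Tang, S.~Wang, and K.-C.~Toh. An exact penalty approach for equality constrained optimization over a convex set. arXiv:2505.02495.
\bibitem{XWTT} N.~Xiao, S.~Wang, T.~Tang, and K.-C.~Toh. A quadratically convergent alternating projection method for nonconvex sets. arXiv:2511.22916.
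\bibitem{ZhengChen} D.~Zheng and S.~Chen. A regularized Newton-type method for manifold--affine intersection problems under intrinsic transversality. arXiv:2606.31738.
\end{thebibliography}

\end{document}
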